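\documentclass[oneside,a4paper,12pt]{article}
\usepackage[left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Et}{\tilde{\mathrm{E}}}
\newcommand{\EY}{\tilde{\mathrm{E}}_{\mathcal{Y}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert_\infty}

\title{\bfseries A short proof of robustness for high order approximations
of the non-linear filtering problem}
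\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Crisan, Lobbe and Ortiz-Latorre~\cite{CLO} showed that the high order time
discretisations of the non-linear filter are functions of the observation path
that are Lipschitz continuous on bounded sets in the supremum norm. We give a
shorter proof of their theorem in the same setting: the signal is a diffusion
independent of the observation noise, and the stochastic Taylor coefficients of
the sensor function are bounded. The proof covers every order, every partition
and every bounded Borel test function. It rests on one Lipschitz estimate,
taken conditionally on the observation. For two deterministic paths this
estimate is the continuity of the pathwise formula. For one deterministic path
and the observed path it shows that the formula is a version of the discretised
filter. No jointly measurable version of a stochastic integral and no auxiliary
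probability space are needed.
\end{abstract}

\section{Introduction}
\label{sec:intro}
The solution of the filtering problem is a conditional expectation, so as a
function of the observation path it is determined only up to a null set. The
interpolated data used in practice lie in such a null set. For this reason
Clark~\cite{Clark} proposed to work with a version of the filter that depends
continuously on the path, and he obtained a formula for it by integration by
parts. This \emph{robust}, or pathwise, theory was developed further by
Davis~\cite{Davis}, and Kushner~\cite{Kushner} constructed robust
approximations. Clark and Crisan~\cite{CC} proved rigorously that Clark's
formula is a version of the filter; see also~\cite[Chapter~5]{BC}. Correlated
noise with a multidimensional observation was treated by means of rough paths
in~\cite{CDFO}.

Crisan and Ortiz-Latorre~\cite{CO} extended the first order scheme of
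Picard~\cite{Picard} to time discretisations of the filter of arbitrary order.
That these discretisations are robust, for bounded and sufficiently smooth
coefficients, is the main theorem of Crisan, Lobbe and
Ortiz-Latorre~\cite[Theorem~2]{CLO}. The purpose of this paper is to simplify
its proof.

The established method has three steps, which are spelled out
in~\cite[Section~1]{CDFO}. One defines a candidate $F(y)$ for each deterministic
path $y$, one proves that $F$ is continuous, and one proves that $F$ evaluated
at the observation $Y$ is a version of the filter. The third step is delicate
because $F(y)$ involves stochastic integrals whose exceptional sets depend on
$y$. In~\cite{CLO}, which follows the approach of~\cite{CC}, this step occupies
Lemmas~6--9 and Theorem~10. A jointly measurable version of the integrals is
constructed on H\"older paths by a Borel--Cantelli argument, lifted to a product
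of two probability spaces, and identified there by localisation and a passage to
the limit. One can instead quote a general theorem on stochastic integrals with
a parameter~\cite{SY}, as is done in the rough path setting in~\cite{FLZ}. This
moves the construction into the reference, and the substitution of $Y$ for the
parameter still has to be justified.

Our observation is that the second step, if it is carried out conditionally on
the observation, already contains the third. Under the reference measure the
whole path of $Y$ may be revealed at time zero without disturbing the signal.
The integrated by parts formula then defines a random variable $\Phi(U)$ for
every path $U$ that is measurable with respect to the observation. For
deterministic $y$ it is the constant $F(y)$, and $\Phi(Y)$ is the discretised
filter. The usual Lipschitz estimate holds for $\Phi$ with the usual proof, so
that
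\[
    |\Phi(Y)-F(y)|\le K\,\norm{Y-y}\qquad\text{almost surely},
\]
where $K$ stays bounded when $\norm{Y}$ and $\norm{y}$ do. Letting $y$ approach
$Y(\omega)$ within a countable dense set gives $\Phi(Y)=F(Y)$. A random path is
thus substituted only into the continuous deterministic function $F$, and never
into a family of stochastic integrals.

The ingredients are known. The integration by parts is Clark's. For
deterministic paths, our Lemmas~\ref{lem:bound} and~\ref{lem:lipschitz} are
essentially Lemmas~4 and~5 of~\cite{CLO}; we prove them here in conditional
form. The enlarged filtration, and conditional moment bounds in it, are used for
the error analysis in~\cite{CO}, and this filtration also appears in the
notation of~\cite{CLO}. Passing from a countable dense set to a random parameter
by continuity is a standard device. What we add is the use of the conditional
estimate to compare $Y$ with a deterministic path. It replaces the
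measure-theoretic part of~\cite{CLO} by a few lines, and we have not found it in
the literature on robust filtering.

Section~\ref{sec:prelim} recalls the filtering problem and its discretisation
and states the assumption on the coefficients. Section~\ref{sec:robustness}
contains the main result, Theorem~\ref{thm:robust}. Its proof is given in
Section~\ref{sec:proof}, where Lemma~\ref{lem:bound} bounds the likelihood,
Lemma~\ref{lem:lipschitz} is the Lipschitz estimate and Lemma~\ref{lem:values}
evaluates $\Phi$ at $y$ and at $Y$. Only textbook It\^o calculus is used, and no
result of~\cite{CLO} or~\cite{CO} is required.

\section{Preliminaries}
\label{sec:prelim}
We fix a time $t>0$ and write $\cC=C([0,t];\R^{d_Y})$ for the path space. With
the supremum norm $\norm{\cdot}$ it is a separable Banach space.

\subsection{The filtering problem}
\label{sec:filtering}
Consider a complete probability space $(\Omega,\cF,P)$ carrying an
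$\R^{d_X}$-valued random variable $X_0$ and Brownian motions $V$ and $W$ of
dimensions $d_V$ and $d_Y$, all three independent. Let $(\cF_s)_{s\le t}$ be the
usual augmentation of the filtration they generate. The \emph{signal} $X$ and
the \emph{observation} $Y$ are given by
\[
    X_s=X_0+\int_0^s f(X_u)\dd u+\int_0^s\sigma(X_u)\dd V_u,
    \qquad
    Y_s=\int_0^s h(X_u)\dd u+W_s .
\]
Here $f$ and $\sigma$ are globally Lipschitz, so that $X$ is a function of
$(X_0,V)$, and the \emph{sensor function} $h\colon\R^{d_X}\to\R^{d_Y}$ is Borel
with at most linear growth. We regard $Y=(Y_s)_{s\le t}$ as a $\cC$-valued
random variable and denote by $\cY_t$ the $\sigma$-algebra generated by $Y$ and
the null sets. The \emph{filter} is
$\pi_t(\varphi)=\mathrm{E}[\varphi(X_t)\mid\cY_t]$, for bounded Borel $\varphi$.

It is convenient to treat time as a zeroth coordinate. We put $V^0_s=s$ and
$\hat h=(-\tfrac12|h|^2,h)$, and for any path $y$ we write $\hat y_s=(s,y_s)$.
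The likelihood and the reference measure are
\[
    Z_t=\exp\Bigl(\int_0^t\bigl\langle\hat h(X_s),\mathrm{d}\hat Y_s
    \bigr\rangle\Bigr),
    \qquad \mathrm{d}\tilde P=Z_t^{-1}\dd P .
\]
The probability measure $\tilde P$ is equivalent to $P$. By Girsanov's theorem,
$(V,Y)$ is an $(\cF_s)$-Brownian motion under $\tilde P$, so $X_0$, $V$ and $Y$
are independent; see~\cite[Chapter~3]{BC}. From now on we work under $\tilde P$,
with expectation $\Et$, and abbreviate
\[
    \EY[\,\cdot\,]=\Et[\,\cdot\mid\cY_t].
\]
As usual, $\EY[\zeta]$ is defined for every $\zeta\ge0$, and by linearity
whenever $\EY[|\zeta|]<\infty$ almost surely. The Kallianpur--Striebel formula
reads $\pi_t(\varphi)=\EY[\varphi(X_t)Z_t]/\EY[Z_t]$.

\subsection{High order time discretisation of the filter}
\label{sec:discretisation}
Fix a positive integer $m$ and a partition $\tau=\{0=t_0<\dots<t_n=t\}$. The
scheme of~\cite{CO}, which we take in the form given in~\cite{CLO}, replaces
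$\hat h(X_s)$ on each interval of $\tau$ by a stochastic Taylor polynomial and
tames the terms of higher order.

\subsubsection{Stochastic Taylor expansions}
Let $\cM$ be the finite set of multi-indices
$\alpha=(\alpha_1,\dots,\alpha_k)\in\{0,\dots,d_V\}^k$ of length
$|\alpha|=k\le m-1$, including the empty index $\emptyset$. \emph{All sums over
$\alpha$ below are restricted to $\cM$.} For $k\ge1$ let
$\alpha-=(\alpha_1,\dots,\alpha_{k-1})$. The iterated It\^o integrals on
$[t_j,t_{j+1}]$ are
\[
    I_j^{\emptyset}(s)=1,
    \qquad
    I_j^{\alpha}(s)=\int_{t_j}^s I_j^{\alpha-}(u)\dd V_u^{\alpha_k}.
\]
They are functions of $V$, and $\sup_s\Et[I_j^\alpha(s)^2]<\infty$ by induction
on $k$, using the It\^o isometry if $\alpha_k\ge1$ and the Cauchy--Schwarz
inequality if $\alpha_k=0$. The corresponding differential operators are
\[
    L^0=\sum_{i}f_i\,\partial_i
        +\frac12\sum_{i,l}(\sigma\sigma^{\top})_{il}\,\partial_i\partial_l,
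    \qquad
    L^r=\sum_i\sigma_{ir}\,\partial_i\quad(1\le r\le d_V),
\]
and $L^\alpha=L^{\alpha_1}\cdots L^{\alpha_k}$, with $L^\emptyset$ the identity.
They act on $\hat h$ componentwise.

\subsubsection{Discretisation of the likelihood and of the filter}
The contribution of the index $\alpha$ and the $j$-th interval to the
log-likelihood is
\begin{equation}
\label{eq:xi}
    \xi_j^\alpha=\Bigl\langle L^\alpha\hat h(X_{t_j}),
    \int_{t_j}^{t_{j+1}}I_j^\alpha(s)\dd\hat Y_s\Bigr\rangle .
\end{equation}
With $\delta_j=t_{j+1}-t_j$, the truncation functions are
$\Gamma_j(z)=z/(1+(z/\delta_j)^{2m})$. We only need that they are bounded and
Lipschitz. Indeed, writing $w=(z/\delta_j)^{2m}$, we have
\[
    |\Gamma_j(z)|=\delta_j\,\frac{w^{1/(2m)}}{1+w}\le\delta_j,
    \qquad
    |\Gamma_j'(z)|=\frac{|1-(2m-1)w|}{(1+w)^2}\le2m .
\]
The discretised likelihood and the discretised filter are
\begin{equation}
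\label{eq:scheme}
    Z_t^{\tau,m}=\exp\sum_{j=0}^{n-1}\biggl\{\sum_{|\alpha|\le1}\xi_j^\alpha
    +\Gamma_j\Bigl(\sum_{|\alpha|\ge2}\xi_j^\alpha\Bigr)\biggr\},
    \qquad
    \pi_t^{\tau,m}(\varphi)=
    \frac{\EY[\varphi(X_t)Z_t^{\tau,m}]}{\EY[Z_t^{\tau,m}]}.
\end{equation}
For $m=1,2$ the sum inside $\Gamma_j$ is empty and no truncation takes place.

\subsubsection{The assumption on the coefficients}
We assume that
\begin{equation}
\label{eq:A}
    L^\alpha\hat h\ \text{ is well defined and bounded for every }
    \alpha\in\cM.
    \tag{A}
\end{equation}
By the product rule, \eqref{eq:A} holds under the hypotheses listed
in~\cite[Theorem~1]{CLO} for convergence of order $m$. These require $f$,
$\sigma$ and $h$ to be bounded, with bounded continuous derivatives up to the
orders $\max\{2,2m-1\}$, $2m$ and $2m+1$ respectively. They also require $X_0$
to have moments of all orders, which we do not need.

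\section{Robustness of the approximation}
\label{sec:robustness}
The following is~\cite[Theorem~2]{CLO}, with the dependence of the Lipschitz
constant on the paths made explicit.

\begin{theorem}
\label{thm:robust}
Let $t>0$, let $\tau$ be any partition of $[0,t]$, let $m\ge1$ and
assume~\eqref{eq:A}. For every bounded Borel function $\varphi$, the discretised
filter $\pi_t^{\tau,m}(\varphi)$ is well defined, and there is a function
$F_\varphi^{\tau,m}\colon\cC\to\R$ such that
\begin{enumerate}[label=\roman*)]
\item $\pi_t^{\tau,m}(\varphi)=F_\varphi^{\tau,m}(Y)$ holds $P$-almost surely;
\item for all $R\ge0$ and all $y_1,y_2\in\cC$ with
$\norm{y_1},\norm{y_2}\le R$,
\[
    \bigl|F_\varphi^{\tau,m}(y_1)-F_\varphi^{\tau,m}(y_2)\bigr|
    \le e^{C(1+R)^2}\norm{\varphi}\,\norm{y_1-y_2}.
\]
\end{enumerate}
The constant $C$ depends only on $t$, $\tau$, $m$, the dimensions and the bounds
in~\eqref{eq:A}.
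\end{theorem}

The function $F_\varphi^{\tau,m}$ is given in~\eqref{eq:F} below. That formula
shows that $\varphi\mapsto F_\varphi^{\tau,m}(y)$ is integration against a
probability measure $\pi_t^{\tau,m,y}$ on $\R^{d_X}$. Taking the supremum over
$\norm{\varphi}\le1$ in ii) therefore gives~\cite[Corollary~3]{CLO}.

\begin{corollary}
In the setting of Theorem~\ref{thm:robust}, if $\norm{y_1},\norm{y_2}\le R$,
then
\[
    \bigl\lVert\pi_t^{\tau,m,y_1}-\pi_t^{\tau,m,y_2}\bigr\rVert_{\mathrm{TV}}
    \le e^{C(1+R)^2}\norm{y_1-y_2}.
\]
\end{corollary}

\begin{remark}
The statement of~\cite[Theorem~2]{CLO} does not repeat the hypotheses on the
coefficients, but its proof uses the boundedness in~\eqref{eq:A}; see
Lemmas~4, 5 and~7 there. Some such condition is necessary:
Remark~\ref{rmk:linear} below shows that the scheme may be undefined when $h$ is
smooth and merely of linear growth.
\end{remark}

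\section{Proof of the robustness of the approximation}
\label{sec:proof}
Throughout, $C$ is a constant as in Theorem~\ref{thm:robust} whose value may
change from line to line, and relations between random variables hold almost
surely.

Let $(\cH_s)_{s\le t}$ be the usual augmentation of the filtration
$\sigma(X_0,V_u:u\le s)\vee\cY_t$. Since $V$ is independent of $(X_0,Y)$, it is
an $(\cH_s)$-Brownian motion. Since $\cY_t\subset\cH_0$, every continuous
$(\cH_s)$-local martingale $N$ with $N_0=0$ and quadratic variation $[N]$
satisfies the standard inequalities
\begin{equation}
\label{eq:mart}
    \EY\bigl[e^{N_t-[N]_t/2}\bigr]\le1,
    \qquad
    \EY\bigl[N_t^2\bigr]\le\EY\bigl[[N]_t\bigr],
\end{equation}
which follow from localisation and Fatou's lemma.

We call a $\cY_t$-measurable random variable $U$ with values in $\cC$ an
\emph{observable path}. The examples that matter are the observation $Y$ and the
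deterministic paths $y\in\cC$. For an observable path $U$ we write
down~\eqref{eq:xi} in integrated by parts form:
\begin{align*}
    J_j^\emptyset(U)&=\bigl\langle\hat h(X_{t_j}),
        \hat U_{t_{j+1}}-\hat U_{t_j}\bigr\rangle,\\
    J_j^\alpha(U)&=\int_{t_j}^{t_{j+1}}\bigl\langle L^\alpha\hat h(X_{t_j}),
        \hat U_{t_{j+1}}-\hat U_s\bigr\rangle\dd I_j^\alpha(s),
        \qquad\alpha\ne\emptyset .
\end{align*}
The whole of $U$ is $\cH_0$-measurable, so this is an ordinary It\^o integral of
a continuous $(\cH_s)$-adapted process. Following~\eqref{eq:scheme}, we set
\[
    \Xi(U)=\sum_{j=0}^{n-1}\biggl\{\sum_{|\alpha|\le1}J_j^\alpha(U)
    +\Gamma_j\Bigl(\sum_{|\alpha|\ge2}J_j^\alpha(U)\Bigr)\biggr\},
    \qquad
    \cZ(U)=e^{\Xi(U)} .
\]

\begin{example}
\label{ex:two}
For $m=2$,
\[
    \Xi(U)=\sum_{j=0}^{n-1}\bigl\langle\hat h(X_{t_j}),
        \hat U_{t_{j+1}}-\hat U_{t_j}\bigr\rangle
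    +\sum_{j=0}^{n-1}\sum_{r=0}^{d_V}\int_{t_j}^{t_{j+1}}
        \bigl\langle L^r\hat h(X_{t_j}),\hat U_{t_{j+1}}-\hat U_s\bigr\rangle
        \dd V_s^r .
\]
For $m=1$ only the first sum is present. For $m>2$ the bounded terms
$\Gamma_j(\cdots)$ are added to this expression.
\end{example}

We first bound the conditional moments of $\cZ(U)$.

\begin{lemma}
\label{lem:bound}
For every observable path $U$ and every $p\in[-2,2]$,
\[
    \EY\bigl[\cZ(U)^p\bigr]\le e^{C(1+\norm{U})^2}.
\]
\end{lemma}

\begin{proof}
Let $N_t$ be the sum of the integrals with $r\ge1$ in Example~\ref{ex:two}, or
$N_t=0$ if $m=1$. By~\eqref{eq:A}, the integrands are bounded by
$C(1+\norm{U})$. Hence $N_t$ is the final value of a continuous $(\cH_s)$-local
martingale with $N_0=0$ and $[N]_t\le C(1+\norm{U})^2$. The other terms of
$\Xi(U)$ are the $J_j^\emptyset(U)$, the Lebesgue integrals with $r=0$ and the
values of the $\Gamma_j$, so $|\Xi(U)-N_t|\le C(1+\norm{U})$. It follows that
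\[
    \cZ(U)^p\le e^{C(1+\norm{U})^2}\,e^{pN_t-p^2[N]_t/2}.
\]
The first factor is $\cY_t$-measurable, and~\eqref{eq:mart} applies to $pN$.
\end{proof}

In particular $0<\EY[\cZ(U)]<\infty$. For a bounded Borel function $\varphi$ we
may therefore define
\[
    \Phi(U)=\frac{\EY[\varphi(X_t)\cZ(U)]}{\EY[\cZ(U)]},
\]
and $|\Phi(U)|\le\norm{\varphi}$. Both parts of the theorem will come from the
next estimate.

\begin{lemma}
\label{lem:lipschitz}
Let $U$ and $U'$ be observable paths and let $R=\max\{\norm{U},\norm{U'}\}$.
Then
\[
    |\Phi(U)-\Phi(U')|\le e^{C(1+R)^2}\norm{\varphi}\,\norm{U-U'}.
\]
\end{lemma}

\begin{proof}
Put $\Delta=\norm{U-U'}$, which is $\cY_t$-measurable, and note that
$\hat U-\hat U'=(0,U-U')$. Clearly
$|J_j^\emptyset(U)-J_j^\emptyset(U')|\le C\Delta$. If $\alpha\neq\emptyset$ has
last entry $r$, then $J_j^\alpha(U)-J_j^\alpha(U')$ is the integral against
$V^r$ of a process bounded by $C\Delta|I_j^{\alpha-}|$. Using~\eqref{eq:mart} if
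$r\ge1$, and the Cauchy--Schwarz inequality if $r=0$, we get
\[
    \EY\bigl[|J_j^\alpha(U)-J_j^\alpha(U')|^2\bigr]
    \le C\Delta^2\,\EY\Bigl[\int_{t_j}^{t_{j+1}}I_j^{\alpha-}(s)^2\dd s\Bigr]
    \le C\Delta^2,
\]
because $I_j^{\alpha-}$ is independent of $\cY_t$. The $\Gamma_j$ are Lipschitz
and all sums are finite, so $\EY[|\Xi(U)-\Xi(U')|^2]\le C\Delta^2$. Now
$|e^a-e^b|\le(e^a+e^b)|a-b|$, the Cauchy--Schwarz inequality and
Lemma~\ref{lem:bound} with $p=2$ give
\begin{equation}
\label{eq:Zlip}
    \EY\bigl[|\cZ(U)-\cZ(U')|\bigr]\le e^{C(1+R)^2}\Delta .
\end{equation}
Finally, since $\EY[(\varphi(X_t)-\Phi(U'))\cZ(U')]=0$,
\[
    \Phi(U)-\Phi(U')
    =\frac{\EY\bigl[(\varphi(X_t)-\Phi(U'))\,(\cZ(U)-\cZ(U'))\bigr]}
          {\EY[\cZ(U)]}.
\]
Here $|\varphi(X_t)-\Phi(U')|\le2\norm{\varphi}$, while
$1/\EY[\cZ(U)]\le\EY[\cZ(U)^{-1}]\le e^{C(1+R)^2}$ by Jensen's inequality and
Lemma~\ref{lem:bound}. The claim follows from~\eqref{eq:Zlip}.
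\end{proof}

For deterministic $y\in\cC$, Lemma~\ref{lem:bound} shows that $\cZ(y)$ is
integrable, and we define the number
\begin{equation}
\label{eq:F}
    F(y)=F_\varphi^{\tau,m}(y)=\frac{\Et[\varphi(X_t)\cZ(y)]}{\Et[\cZ(y)]}.
\end{equation}
It does not depend on the versions chosen for the stochastic integrals. This is
the same function as in~\cite{CLO}.

\begin{lemma}
\label{lem:values}
We have $\Phi(y)=F(y)$ for each $y\in\cC$. Moreover $\cZ(Y)=Z_t^{\tau,m}$, so
that $\pi_t^{\tau,m}(\varphi)$ is well defined and equals $\Phi(Y)$.
\end{lemma}

\begin{proof}
The It\^o integral of a continuous adapted process is the limit in probability
of its left-point Riemann sums, and these do not involve the filtration. For
$J_j^\alpha(y)$ the sums are functions of $(X_0,V)$. Hence $(X_t,\cZ(y))$ is
independent of $\cY_t$, which gives the first claim.

For the second we check that $J_j^\alpha(Y)=\xi_j^\alpha$. This is clear for
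$\alpha=\emptyset$. Otherwise $I=I_j^\alpha$ vanishes at $t_j$ and, being an
integral against a component of $V$, has zero covariation with $\hat Y$. Thus
\[
    \int_{t_j}^{t_{j+1}}I(s)\dd\hat Y_s
    =\hat Y_{t_{j+1}}I(t_{j+1})-\int_{t_j}^{t_{j+1}}\hat Y_s\dd I(s)
    =\int_{t_j}^{t_{j+1}}\bigl(\hat Y_{t_{j+1}}-\hat Y_s\bigr)\dd I(s).
\]
The first equality is It\^o's product rule in $(\cF_s)$. The second holds in
$(\cH_s)$, where $\hat Y_{t_{j+1}}$ is known at time zero. The integral in the
middle has the same Riemann sums, hence the same value, in both filtrations. It
remains to take the inner product with the $\cH_{t_j}$-measurable vector
$L^\alpha\hat h(X_{t_j})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
By Lemma~\ref{lem:values}, part ii) is Lemma~\ref{lem:lipschitz} with
$(U,U')=(y_1,y_2)$. In particular $F$ is continuous.

For part i), let $\mathcal D$ be a countable dense subset of $\cC$ and apply the
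same two lemmas with $(U,U')=(Y,y)$. Outside a single null set we have, for all
$y\in\mathcal D$,
\[
    \bigl|\pi_t^{\tau,m}(\varphi)-F(y)\bigr|
    \le e^{C(1+\norm{Y}+\norm{y})^2}\norm{\varphi}\,\norm{Y-y}.
\]
Fix $\omega$ outside this set and let $y\to Y(\omega)$ within $\mathcal D$. The
right-hand side tends to zero, and $F(y)\to F(Y(\omega))$ by continuity. Hence
$\pi_t^{\tau,m}(\varphi)=F(Y)$ almost surely under $\tilde P$, and so also under
the equivalent measure $P$.
\end{proof}

\begin{remark}
\label{rmk:linear}
Assumption~\eqref{eq:A} cannot simply be dropped. In dimension one, take $f=0$,
$\sigma=1$, $h(x)=x$, a standard normal $X_0$, $m=2$ and $\tau=\{0,t\}$. The
integration by parts in Lemma~\ref{lem:values} does not use boundedness, and it
gives
\[
    \log Z_t^{\tau,2}=-\frac t2X_0^2+X_0Y_t-\frac{t^2}4
    +\int_0^t\bigl(Y_t-Y_s-(t-s)X_0\bigr)\dd V_s .
\]
Given $(X_0,Y)$ the integral is a centred Gaussian, so
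\[
    \Et\bigl[Z_t^{\tau,2}\bigm|X_0,Y\bigr]
    =\exp\bigl((t^3/6-t/2)X_0^2+aX_0+b\bigr)
\]
with $\cY_t$-measurable $a$ and $b$. For $t=3$ the coefficient of $X_0^2$ is
$3>1/2$. Thus $\EY[Z_t^{\tau,2}]=\infty$, and the ratio in~\eqref{eq:scheme} is
undefined.
\end{remark}

\end{document}
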